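# Dynamic Regret of Drifting MDPs as a Sum over Kinks

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimax dynamic regret of a drifting Markov decision process (MDP) is of order $T^{2/3}$. This rate describes the worst path and does not say which features make a *given* path hard to track. We determine these features for episodic MDPs whose unknown rewards and transitions follow a generic smooth homotopy path. Asymptotically, and up to absolute constant factors, the local minimax regret is

$$T^{1/3}\sum_k(\nu_k^2/j_k)^{1/3}.$$

The sum runs over the *kinks*, where the optimal policy changes. Here $j_k$ is the jump in the slope of the optimal value, and $\nu_k$ is the variance of the incoming policy on the state–action pairs that the outgoing policy never visits. There is no further factor in the numbers of states and actions, the horizon, or $\log T$. One algorithm attains the bound without knowing anything about the path. We show that almost every reward offset makes a smooth path generic, and we bound the expected sum by length and curvature. We also prove a finite-time path-integral bound for all Lipschitz paths, which gives regret $\tilde O(T^{1/3})$ under random offsets.

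## 1 Introduction

For a *fixed* MDP, regret theory has two complementary parts: a minimax rate of order $\sqrt T$, and an instance-specific constant multiplying $\log T$ (Lai & Robbins, 1985; Burnetas & Katehakis, 1997; Graves & Lai, 1997). For a *drifting* MDP, the theory is mostly of the first kind. A bounded variation budget gives regret of order $T^{2/3}$ (Besbes et al., 2014; Mao et al., 2021; Wei & Luo, 2021). The paths that force this rate depend on $T$ and remain close to a tie at all times.

Zhang, Imani and Lan (2026) proposed a finer description. They model the environment as a homotopy path $\tau\mapsto M(\tau)$ and summarize it by length, curvature and a penalty for kinks. They bound the motion of the optimal value, and the regret of a solver that is assumed to contract. These are upper bounds, and they leave a basic question open: *which features of a given path must every learner pay for, and at what price?*

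We show that, to leading order, a learner pays only at kinks. Between kinks, a coarse model identifies the optimal policy. As a kink approaches, the learner must test the incoming policy with increasing precision while that policy is still suboptimal. Resolving a gap $g$ takes about $\nu/g^2$ episodes and costs $\nu/g$. Leaving it unresolved costs about $Tg^2/j$. The two costs balance at $(\nu^2T/j)^{1/3}$, and we prove that this is the right price.

The paper makes four contributions.

- **An instance-wise regret law.** We define a kink cost $\Psi$ and show that the local minimax regret is asymptotically $\Psi T^{1/3}$, within absolute constants (Theorem 4.3).
- **From length and curvature to kinks.** Almost every reward offset puts a smooth path in the scope of this law. The expectation of $\Psi$ is bounded through length and curvature (Theorem 5.1).
- **From geometry to an algorithm.** A probing schedule attains the law without knowing the speed, the curvature or the kinks (Theorem 6.1).
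- **A finite-time certificate.** On every Lipschitz path, regret is at most a polynomial factor times the integral of the truncated inverse *squared* action gap (Theorem 6.2).

## 2 Related Work

**Nonstationary RL via budgets and switch counts.** Windows and restarts give regret bounds in terms of total variation (Cheung et al., 2020; Mao et al., 2021), which need not be known (Wei & Luo, 2021). Piecewise-stationary MDPs have square-root minimax regret (Wei & Luo, 2021; Gerogiannis et al., 2026). In bandits it suffices to count changes of the best arm (Suk & Kpotufe, 2022; Abbasi-Yadkori et al., 2023). With twice differentiable drift, the minimax rate for bandits is $T^{3/5}$ (Jia et al., 2023; Suk, 2024). Hidajat (2026) studies the motion of optimal policies through the normal fan of the occupancy polytope.

**Gap-dependent bounds and near-ties.** The closest results concern bandits. Krishnamurthy and Gopalan (2021) give gap-dependent bounds for slowly varying arms; see also Combes and Proutière (2014), Slivkins (2014) and Suk (2024). The exponent $1/3$ also arises for bandits with one covariate, Lipschitz means and a linear margin condition (Perchet & Rigollet, 2013). Theorem 6.2 is an MDP counterpart of these results. Its proof uses the clipping argument of Simchowitz and Jamieson (2019) and Dann et al. (2021).

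**Instance optimality and random perturbations.** In stationary problems, information gathered by the optimal policy is free (Graves & Lai, 1997). Our variance $\nu_k$ reflects the same principle. Li et al. (2020) perturb rewards to separate action values. Our curvature bound balances slow crossings against total turning, an idea from the smoothed analysis of the simplex method (Bach & Huiberts, 2025).

**Our approach.** We fix the path and let $T$ grow. To our knowledge, Theorem 4.3 is the first characterization of the regret of a drifting MDP, path by path, up to absolute constants.

## 3 Preliminaries

There are $S$ states arranged in $H$ layers, one initial state $s_1$, and $A\ge2$ actions. We write $e=(s,a)$ for a state–action pair. A path $M(\tau)=(r_\tau,P_\tau)$, $\tau\in[0,1]$, specifies mean rewards $r_\tau(e)\in(0,1)$ and transitions to the next layer.

In episode $t\le T$, the learner chooses a deterministic policy $\pi^{(t)}$, possibly at random, and runs it in $M(t/T)$. It observes the trajectory and the rewards along it, each with independent $N(0,1)$ noise. Let $V^\pi_\tau,Q^\pi_\tau$ be the value functions and $d^\pi_\tau$ the visit probabilities. With $f_\pi(\tau)=V_\tau^\pi(s_1)$, define

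$$\mathrm{DynReg}(T)=\sum_{t=1}^T\Big(\max_\pi f_\pi(t/T)-f_{\pi^{(t)}}(t/T)\Big).$$

The next definition is the episodic form of the quantities that Zhang et al. (2026) introduce for discounted MDPs.

**Definition 3.1 (Length, curvature and gap).** For $i=1,2$, let

$$v_i(\tau)=\|\partial_\tau^i r_\tau\|_\infty+H\max_e\|\partial^i_\tau P_\tau(\cdot\mid e)\|_1 .$$

Set $\mathrm{PL}=\int_0^1v_1$ and $\mathrm{Curv}=\int_0^1v_2$. The global gap $g_\tau$ is the minimum over states $s$ of the difference between the two largest entries of $Q^\star_\tau(s,\cdot)$.

**Definition 3.2 (Smooth path).** A path is *smooth* if it is $C^2$ and the support of each $P_\tau(\cdot\mid e)$ does not depend on $\tau$.

On a smooth path, the set $E(\pi)$ of pairs that $\pi$ visits with positive probability does not depend on $\tau$. We identify policies with the same set $E(\pi)$, since they generate the same trajectories. Note that $E(\pi')\subseteq E(\pi)$ forces $E(\pi')=E(\pi)$.

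Throughout, $C$ denotes an absolute constant whose value may change.

## 4 Quantifying the Cost of a Kink

**Definition 4.1 (Kinks and simple paths).** A *kink* is a point $\tau$ at which more than one policy maximizes $f_\pi(\tau)$. A smooth path is *simple* if $0$ and $1$ are not kinks, and every kink has exactly two maximizers, with different derivatives.

A simple path has finitely many kinks $\tau_1<\dots<\tau_K$. Let $\pi_0,\dots,\pi_K$ be its successive optimal policies, and put $G_k=f_{\pi_k}-f_{\pi_{k-1}}$.

**Definition 4.2 (Kink cost).** The *new pairs* at kink $k$ are $\mathcal N_k=E(\pi_k)\setminus E(\pi_{k-1})$. Define

$$j_k=G_k'(\tau_k),\qquad \nu_k=\sum_{e\in\mathcal N_k}d^{\pi_k}_{\tau_k}(e)\Big(1+\operatorname{Var}_{s'\sim P_{\tau_k}(\cdot\mid e)}V^{\pi_k}_{\tau_k}(s')\Big),$$

$$\Psi(M)=\sum_{k=1}^K\big(\nu_k^2/j_k\big)^{1/3}.$$

Both $j_k$ and $\nu_k$ are positive. The first measures how fast the two values cross. The second measures the noise that can be averaged out only by leaving the current optimal policy.

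A learner tailored to one path has no regret on it, so difficulty must be measured locally. Let $U_T(M)$ be the set of smooth paths with the same supports as $M$ and within $C^2$-distance $1/\log T$ of it. Define

$$\mathcal R_T(M)=\inf_{\text{learner}}\ \sup_{M'\in U_T(M)}\mathbb E_{M'}\,\mathrm{DynReg}(T).$$

The learner in this infimum may know $M$.

**Theorem 4.3 (Regret is a sum over kinks).** *There is an absolute constant $C$ such that every simple path satisfies*

$$\frac{\Psi(M)}{64}\ \le\ \liminf_{T\to\infty}\frac{\mathcal R_T(M)}{T^{1/3}}\ \le\ \limsup_{T\to\infty}\frac{\mathcal R_T(M)}{T^{1/3}}\ \le\ C\,\Psi(M).$$

The leading term depends only on the model and its velocity at the kinks. The length and curvature accumulated between kinks affect only lower-order terms.

## 5 Bounding the Kink Cost by Length and Curvature

Length and curvature still matter, because they limit how many kinks a typical path has and how slow those kinks are. Let $M$ have rewards in $(0,1-\sigma)$. Draw independent offsets $\xi_e$ uniformly from $[0,\sigma]$, once for the whole path. Let $M^\xi$ have rewards $r_\tau(e)+\xi_e$ and the same transitions.

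**Theorem 5.1 (Generic paths).** *If $M$ is smooth, then $M^\xi$ is almost surely simple, and*

$$\mathbb E\,\Psi(M^\xi)\le CH^2\min\Big\{\frac{SA}{\sigma}\,\mathrm{PL}^{2/3},\ \Big(\frac{SA}{\sigma}\Big)^{2/3}\big(1+\mathrm{PL}^2+\mathrm{Curv}\big)^{1/3}\Big\}.$$

Thus Theorem 4.3 applies to almost every offset of every smooth path. A curvature bound improves the dependence on the offset scale from $\sigma^{-1}$ to $\sigma^{-2/3}$.

## 6 Homotopy-Tracking RL across Kinks

### 6.1 Probing schedule design

The algorithm plays an *incumbent* policy and keeps a coarse model that warns of the next kink. It then locates the kink with short probes of the *challenger*, halving the remaining distance each time.

The statistic $Z$ of an episode has three kinds of entries: the indicator that $e$ was visited, that indicator times the observed reward, and the indicator that $e$ was followed by $s'$. Ratios of the entries of $\mathbb EZ$ give $r$ and $P$ on the visited pairs.

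Given an arithmetic progression of episodes and a size $m$, the *local model at time $x$* is formed as follows. Average $Z$ over the last $m$ episodes of the progression up to $x$, and over the $m$ before those. Place each average at its mean time, evaluate the line through these two points at $x$, and take ratios.

**Algorithm 1 (Kink probing).** The only parameter is $T$.

1. **Warm-up.** Play uniformly random policies for $\lceil T^{0.3}\rceil$ episodes. Let the incumbent $\pi$ be optimal in the empirical model.

2. **Default play.** In the *survey* episodes $t\equiv1 \pmod{2\lceil T^{0.7}\rceil}$, play a uniformly random policy. Otherwise play $\pi$, except during probes. The *survey model* is the local model of the survey episodes with $m=\lceil T^{0.24}\rceil$. The *reference model* is that of the even episodes with $m=\lceil T^{0.8}\rceil$.

3. **Trigger.** This test is disabled during steps 4–5, and for $T^{0.95}$ episodes after the start and after each trigger. It fires at time $t$ if, in the survey model, the best policy $\pi'\ne\pi$ has value at least that of $\pi$ minus $T^{-0.1}$. Let $\hat G(x)$ be the survey estimate of $f_{\pi'}-f_\pi$ at time $x$, and let $\hat\nu$ be the survey estimate of the variance in Definition 4.2. Set
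$$\hat\jmath=T^{0.06}\big(\hat G(t)-\hat G(t-T^{0.94})\big),\qquad \ell=(\hat\nu T^2/\hat\jmath^{\,2})^{1/3}.$$
Let $I$ be the least positive integer with $2^I\ell\ge T^{0.92}$, and set $\hat\theta_{I+1}=t$.

4. **Probes.** For $i=I,\dots,1$:
   - Wait until time $\hat\theta_{i+1}-2^i\ell$, unless it has passed.
   - Play $\pi'$ in the next $n_i=\lceil2^{-6i/5}\ell\rceil$ odd non-survey episodes. Let $x_i$ be their mean time.
   - Estimate $f_{\pi'}-f_\pi$ by $\hat G_i$, using the reference model at $x_i$ on $E(\pi)$ and this probe's empirical model on $E(\pi')\setminus E(\pi)$.
   - Set $\hat\theta_i=x_i-T\hat G_i/\hat\jmath$.

5. **Handover.** Wait until time $\hat\theta_1-\ell$, unless it has passed. Make $\pi'$ the incumbent.

Unvisited states are omitted from the models. If a required estimate is undefined or invalid, the algorithm keeps its incumbent to the end. The challenger is found by at most $S$ planning calls, each forbidding $\pi(s)$ at one state reached by $\pi$. The algorithm therefore runs in polynomial time.

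### 6.2 Dynamic regret guarantees

**Theorem 6.1 (Instance optimality without prior knowledge).** *For every simple path $M$, Algorithm 1 satisfies*

$$\sup_{M'\in U_T(M)}\mathbb E_{M'}\mathrm{DynReg}(T)\le C\,\Psi(M)\,T^{1/3}+O(T^{0.3}),$$

*where $C$ is absolute and the implied constant depends on $M$.*

The implied constant can be very large, partly because the survey explores uniformly. A second algorithm gives a bound that is polynomial in the problem size for every $T$. It allows the supports to change, and needs only a known $v\in[H,T]$ with

$$|r_\tau(e)-r_{\tau'}(e)|+H\|P_\tau(\cdot\mid e)-P_{\tau'}(\cdot\mid e)\|_1\le v|\tau-\tau'|\quad\text{for all }e,\tau,\tau'. \tag{1}$$

**Algorithm 2 (Optimism over all windows).** Let $\kappa=40H^2S\log(SAT)$. In episode $t$, let $a_n(e)$ be the age of the $n$-th most recent visit to $e$, and set

$$w_t(e)=\min\Big\{H,\ \min_n\big(\sqrt{\kappa/n}+v\,a_n(e)/T\big)\Big\}.$$

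Form $\hat r(e),\hat P(e)$ from the last $n$ visits, for the minimizing $n$. Working backwards over layers $h$, put

$$\bar Q(e)=\min\{H-h+1,\ \hat r(e)+\hat P(e)\bar V+w_t(e)\},\qquad \bar V(s)=\max_a\bar Q(s,a).$$

If $w_t(e)=H$, use $\bar Q(e)=H-h+1$. Play greedily with respect to $\bar Q$.

**Theorem 6.2 (Path-integral regret bound).** *Under (1), with $\delta=(v/T)^{1/3}$, Algorithm 2 satisfies*

$$\mathbb E\,\mathrm{DynReg}(T)\le H+CH^4S^2A\log(SAT)\int_0^1\frac{v\,d\tau}{\max\{g_\tau,\delta\}^2}.$$

The integral never exceeds the classical rate $v^{1/3}T^{2/3}$. It stays bounded as $T$ grows if the gap never closes.

**Corollary 6.3 (Finite-time rate under random offsets).** *If $M$ satisfies (1), then on $M^\xi$, in expectation also over $\xi$,*

$$\mathbb E\,\mathrm{DynReg}(T)\le H+CH^4S^3A^2\log(SAT)\,\frac{v^{2/3}\,T^{1/3}}{\sigma}.$$

## 7 Examples

**A linear crossing.** Take two arms with means $\frac12$ and $\frac12+j(\tau-\frac12)$, where $0<j<1$. Then $\mathrm{PL}=j$, $\mathrm{Curv}=0$ and $\Psi=j^{-1/3}$, so the shorter path is the harder one. For fixed $j$, the inverse-gap penalty $\int d\tau/\max\{g_\tau,\delta\}$ of Zhang et al. is only $O(\log(1/\delta))$, while the regret is of order $T^{1/3}$. With Theorem 4.3, this example also shows that the exponent $2$ in Theorem 6.2 cannot be lowered.

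**The direction of time.** At $s_1$, let action 1 enter a deterministic corridor. Let action 2 enter that corridor or a second one with equal probability. Suppose the corridors have equal values and unique optimal actions. A switch from 1 to 2 has $\nu=(H+1)/2$, while the reverse switch has $\nu=1$. Reversing the path preserves length, curvature and every integral of the gap, yet it changes $\Psi$ by a factor of order $H^{2/3}$.

**Oscillation.** Take means $\frac14$ and $\frac14+2\sigma\sin(2\pi N\tau)$, with $\sigma\le\frac1{10}$ and an integer $N\ge\sigma^{-1/2}$. After random offsets there are $2N$ kinks, each with $\nu=1$ and $j\le4\pi\sigma N$. Hence $\Psi=\Omega(N^{2/3}\sigma^{-1/3})$. Since $\mathrm{PL}=\Theta(\sigma N)$ and $\mathrm{Curv}=\Theta(\sigma N^2)$, this attains both bounds of Theorem 5.1.

## 8 Conclusion

On a generic smooth path, dynamic regret is asymptotically a sum of local costs, one for each change of optimal policy. Each cost is set by the crossing speed and by the variance on newly visited pairs. Length and curvature bound the typical size of the sum. We have not matched the two absolute constants in Theorem 4.3. For paths with tangential or persistent ties, we prove only the upper bound of Theorem 6.2.

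## Appendix A. Proofs

### A.1 Standard facts and local stability

We use two classical results.

- **Area formula** (Federer, 1969). If $b:[0,1]\to\mathbb R$ is Lipschitz and $F\ge0$ is measurable, then $\int_{\mathbb R}\sum_{\tau:\,b(\tau)=y}F(\tau)\,dy=\int_0^1F|b'|$. In particular, the critical values of $b$ form a null set.
- **Rosenthal's inequality** (Rosenthal, 1970). Independent centered variables satisfy $\mathbb E(\sum X_i)^6\le C\big[(\sum\mathbb EX_i^2)^3+\sum\mathbb EX_i^6\big]$.

Differentiating the Bellman equations shows that a perturbation $(\dot r,\dot P)$ changes $f_\pi$, to first order, by

$$\sum_e d^\pi(e)\big(\dot r(e)+\dot P(e)V^\pi\big). \tag{2}$$

Fix a simple path $M$. By compactness, for every small $\zeta>0$ the intervals $B_k=[\tau_k-\zeta,\tau_k+\zeta]$ are disjoint subsets of $(0,1)$, and there is $c>0$ such that:

- **(P1)** On $B_k$ we have $G_k'\ge c$, and every policy other than $\pi_{k-1},\pi_k$ is suboptimal by at least $c$.
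- **(P2)** Outside these intervals, the optimal policy leads all others by at least $c$.

After halving $c$, both properties hold throughout $U_T(M)$ for large $T$. Every path in $U_T(M)$ is then simple, with the same policies $\pi_0,\dots,\pi_K$. Its numbers $\tau_k,j_k,\nu_k$ converge uniformly to those of $M$. In A.2 and A.4, $T$ is large and implied constants depend only on $M$.

### A.2 Proof of Theorem 4.3

The upper bound follows from Theorem 6.1. We prove the lower bound.

**The alternatives.** Fix $k$, write $j=j_k$ and $\nu=\nu_k$, and put

$$\theta=T\tau_k,\qquad \ell=(\nu T^2/j^2)^{1/3},\qquad \Delta=j\ell/T,\qquad \alpha=2\Delta/\nu .$$

Then $\Delta\ell=(\nu^2T/j)^{1/3}$ and $\alpha^2\nu=4/\ell$.

Let $\nu(\tau)$ be the variance of Definition 4.2 evaluated at $\tau$. Choose $\zeta$ so small that $\nu(\tau)\le3\nu/2$ on $B_k$. Let $\chi$ be a smooth function with values in $[0,1]$, supported in $B_k$ and equal to $1$ near $\tau_k$. For $e\in\mathcal N_k$, add $\alpha\chi(\tau)$ to $r_\tau(e)$ and multiply $P_\tau(s'\mid e)$ by

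$$1+\alpha\chi(\tau)\big(V_\tau^{\pi_k}(s')-P_\tau(e)V_\tau^{\pi_k}\big).$$

For $\omega\in\{0,1\}^K$, let $M_\omega$ carry this modification at the kinks with $\omega_k=1$. Since $\alpha=O(T^{-1/3})$, every $M_\omega$ lies in $U_T(M)$.

The modification has three effects.

- Episodes of $\pi_{k-1}$ keep their law.
- By (2), $f_{\pi_k}(t/T)$ increases by $(2+o(1))\Delta$ when $|t-\theta|\le2\ell$.
- The Kullback–Leibler divergence from the original to the modified law of one episode of $\pi_k$ is $\frac12\alpha^2\chi(\tau)^2\nu(\tau)+O(\alpha^3)\le4/\ell$. For any other policy it is $O(1/\ell)$.

**One kink.** Fix the other coordinates of $\omega$. Let $\mathbb P_b$ be the law of the interaction when $\omega_k=b$, and let $R_b$ be the expected regret incurred during $B_k$. We claim that

$$R_0+R_1\ge\Delta\ell/32. \tag{3}$$

Suppose $R_0\le\Delta\ell/32$. Let $N$ count the episodes in $B_k$, up to time $\theta-\ell$, that do not use $\pi_{k-1}$. By (P1), each costs at least $(1-o(1))\Delta$ under $\mathbb P_0$. Hence $\mathbb E_0N\le(1+o(1))\ell/32$. Those that use a third policy cost at least $c$, so their expected number is $O(T^{1/3})=o(\ell)$.

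By the chain rule, the divergence between the histories up to time $\theta-\ell$ is at most $1/8+o(1)$. Markov's and Pinsker's inequalities give

$$\mathbb P_1(N\le\ell/4)\ge1-\tfrac18-\tfrac14-o(1).$$

On this event, $\pi_{k-1}$ is played at least $\ell/4-1$ times in $[\theta-3\ell/2,\theta-\ell]$. Under $\mathbb P_1$ each such episode costs at least $(\frac12-o(1))\Delta$. So $R_1\ge(\frac5{64}-o(1))\Delta\ell$, which proves (3).

**All kinks.** Draw $\omega$ uniformly. The intervals $B_k$ are disjoint, so (3) gives average regret at least $\sum_k(\nu_k^2T/j_k)^{1/3}/64$. This holds for every learner. ∎

### A.3 Proof of Theorem 5.1

**Simplicity.** For $\pi\ne\pi'$, choose $e\in E(\pi')\setminus E(\pi)$. Then

$$f_{\pi'}-f_\pi=d_\tau^{\pi'}(e)\,(\xi_e-b(\tau)),$$

where $b$ is $C^2$ and does not depend on $\xi_e$. Almost surely $\xi_e$ is not a critical value of $b$, so all ties between $\pi$ and $\pi'$ are transversal. Also, any fixed $\tau$ is almost surely not a tie.

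The occupancy vectors of three distinct policies are never collinear, since the support of the middle one would contain the other two supports. The map $(\tau,\xi)\mapsto(f_\pi-f_{\pi'},f_\pi-f_{\pi''})$ therefore has rank two in $\xi$. Its zero set in $(0,1)\times\mathbb R^{SA}$ is a $C^1$ manifold of dimension $SA-1$, whose projection to $\mathbb R^{SA}$ is null. So there are almost surely no triple ties, and $M^\xi$ is simple.

**Structure of a kink.** Every policy that is greedy for $Q^\star_{\tau_k}$ is optimal, so it represents $\pi_{k-1}$ or $\pi_k$. Take greedy representatives of both, and change one into the other a state at a time. This yields representatives that differ at a single state $s$. Both reach $s$ with the same probability $p(\tau)>0$.

No other state reached by either has a second greedy action, and $s$ has no third. Otherwise there would be a third optimal policy. These strict inequalities persist near $\tau_k$. By backward induction, both representatives remain optimal from the states they reach in later layers than $s$. With $e=(s,\pi_k(s))$, it follows that near $\tau_k$,

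$$G_k(\tau)=p(\tau)u_e(\tau),\qquad u_e(\tau)=Q^\star_\tau(e)-\max_{a\ne\pi_k(s)}Q^\star_\tau(s,a).$$

Put $p_k=p(\tau_k)$ and $J_k=u_e'(\tau_k)$, so that $j_k=p_kJ_k$. Since $|\partial_\tau Q^\pi_\tau|\le Hv_1(\tau)$ for every $\pi$, we have $J_k\le2Hv_1(\tau_k)$.

New pairs are visited only from $s$ onwards. The law of total variance then gives $\nu_k\le p_k(H+H^2)\le 2H^2p_k$. Therefore

$$(\nu_k^2/j_k)^{1/3}\le(4H^4)^{1/3}(p_k/J_k)^{1/3}. \tag{4}$$

**Slow kinks are rare.** Because the MDP is layered, $u_e=\xi_e-b_e$ for a Lipschitz function $b_e$ that does not depend on $\xi_e$. Let $\psi\ge0$ be deterministic. Condition on the other offsets and apply the area formula with $F=\psi/|b_e'|$ where $b_e'$ exists and is nonzero, and $F=0$ elsewhere. Summing over $e$ gives

$$\mathbb E\sum_k\frac{\psi(\tau_k)}{J_k}\le\frac{SA}\sigma\int_0^1\psi . \tag{5}$$

**Length.** We have $(p_k/J_k)^{1/3}\le(2Hv_1(\tau_k))^{2/3}/J_k$. Now (4), (5) and $\int v_1^{2/3}\le\mathrm{PL}^{2/3}$ give the first bound.

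**Curvature.** Split $[0,1]$ into at most $1+\mathrm{PL}$ intervals, each with $\int v_1\le1$. Let interval $i$ have duration $D_i$ and curvature $\mathrm{Curv}_i$. On it,

$$v_1\le\bar v_i:=1/D_i+\mathrm{Curv}_i .$$

Differentiating the Bellman equations twice gives

$$|f_\pi''|=\Big|\sum_ed^\pi(e)\big(r''(e)+P''(e)V^\pi+2P'(e)(V^\pi)'\big)\Big|\le H(v_2+2v_1^2).$$

The slope of $\max_\pi f_\pi$ is at most $H\bar v_i$ in absolute value on the interval, and it jumps up by $j_k$ at $\tau_k$. Summing over the kinks in the interval,

$$\sum j_k\le2H\bar v_i+H(\mathrm{Curv}_i+2\bar v_i)\le5H\bar v_i .$$

Write $(p_k/J_k)^{1/3}=J_k^{-2/3}j_k^{1/3}$. By Hölder's inequality and (5), the expected sum of these terms over the interval is at most $(SAD_i/\sigma)^{2/3}(5H\bar v_i)^{1/3}$. Finally,

$$\sum_iD_i^{2/3}\bar v_i^{1/3}\le\sum_i\big(D_i^{1/3}+D_i^{2/3}\mathrm{Curv}_i^{1/3}\big)\le(1+\mathrm{PL})^{2/3}+\mathrm{Curv}^{1/3}.$$

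Together with (4), this gives the second bound. ∎

### A.4 Proof of Theorem 6.1

Let the true path be $M'\in U_T(M)$, and let $\tau_k,j_k,\nu_k$ refer to it. By A.1, $\Psi(M')=(1+o(1))\Psi(M)$.

Generate in advance an independent outcome for each episode and each policy, including the uniformly random policy. The mean $\mu^\pi(\tau)$ of $Z$ is $C^2$ in $\tau$. Positive visit probabilities are bounded below, so taking ratios is a smooth operation near this mean.

**Step 1: the local models are accurate.** The entries of $Z$ are sub-Gaussian. An average of $m$ independent outcomes is therefore within $\log T/\sqrt m$ of its mean in every entry, except with probability $e^{-\Omega(\log^2T)}$.

If the episodes span a fraction $\eta$ of $[0,T]$, that mean is within $O(\eta^2)$ of $\mu^\pi$ at their mean time. Extrapolation uses coefficients of size at most $2$ and adds another $O(\eta^2)$. A union bound shows that the following hold with probability $1-O(T^{-2})$.

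- The warm-up selects $\pi_0$.
- Every survey model has the correct supports and error $O(T^{-0.12}\log T)$ on all reachable pairs.
- For every $\pi$, every reference model built from the even-episode outcomes of $\pi$ has error $O(T^{-0.4}\log T)$ on $E(\pi)$.

Condition on the outcomes of the warm-up, survey and even episodes, and assume these three statements. The outcomes available to probes remain independent.

Call a probe *good* if its average is within $\log T/\sqrt{n_i}$ of its conditional mean in every entry. The episodes of a probe are determined before it begins, so it fails to be good with conditional probability $e^{-\Omega(\log^2T)}$.

**Step 2: each trigger is correct.** We argue by induction over kinks, assuming all earlier probes were good. By (P1) and (P2), the optimal policy leads by at least a constant times the distance to the nearest kink. When the trigger is enabled again, the preceding kink is at distance $\Omega(T^{-0.05})$ in $\tau$. Survey errors are $o(T^{-0.1})$.

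The next trigger therefore occurs $\Theta(T^{0.9})$ episodes before $\theta:=T\tau_k$, with $\pi=\pi_{k-1}$ and $\pi'=\pi_k$. There is no trigger once no kink remains. Dropping the index $k$, we have

$$\hat\jmath=j+O(T^{-0.06}\log T),\qquad\hat\nu=\nu+o(1),\qquad\ell=\Theta(T^{2/3}).$$

It follows that $2^I=O(T^{0.26})$ and $n_i\ge T^{1/3}$.

**Step 3: the noise of a probe.** By (2), the derivative of $\hat G_i$ with respect to the probe average is the linear functional

$$\varphi(Z)=\sum_{e\in\mathcal N\text{ visited}}\big(\text{observed reward at }e+V^{\pi'}(\text{next state})-Q^{\pi'}(e)\big),$$

with values taken at $x_i/T$. At that parameter the summands are martingale differences, so the variance of $\varphi(Z)$ is the expression in Definition 4.2. Put

$$Y_i=\frac1{\sqrt{n_i\hat\nu}}\sum_{t\in\text{probe }i}\varphi\big(Z_t-\mu^{\pi'}(t/T)\big).$$

Set $Y_{I+1}=0$, and set $Y_i=0$ if an earlier probe was not good. A good probe has $|Y_i|=O(\log T)$, and Taylor's theorem gives

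$$\hat G_i=G(x_i/T)+\sqrt{\hat\nu/n_i}\;Y_i+O\Big(\frac{\log^2T}{n_i}+\frac{n_i^2}{T^2}+T^{-0.4}\log T\Big). \tag{6}$$

After multiplication by $T$, the remainder is $O(2^{6i/5}T^{1/3}\log^2T+T^{0.6}\log T)$. This is $o(2^i\ell)$, uniformly in $i$.

**Step 4: the kink is located.** Let

$$W_i=\max_{i<l\le I+1}\big(2^{3l/5}|Y_l|-2^l/4\big)_+ .$$

We prove two bounds by downward induction on $i$, as long as the probes are good. For $1\le i\le I+1$,

$$|\hat\theta_i-\theta|\le\ell\big(2^{3i/5}|Y_i|+2^i/4\big). \tag{7}$$

For every episode $t$ of probe $i$, and for the handover time $t$ when $i=0$,

$$-2^{i+1}(1+|Y_{i+1}|)\le\frac{t-\theta}{\ell}\le2+W_i. \tag{8}$$

Step 2 gives (7) for $i=I+1$. Suppose (7) holds for all indices above $i$. The lower bound in (8) follows from $t\ge\hat\theta_{i+1}-2^i\ell$.

For the upper bound, every waiting target so far has the form $\hat\theta_l-2^{l-1}\ell$ with $l>i$. By (7) it is at most $\theta+\ell W_i$, and so is the trigger time. All probes together last at most $\sum_{l=1}^I(2n_l+O(1))\le2\ell$ episodes. This proves (8).

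Now let $i\ge1$. Since $\sup_{u>0}(u^{3/5}y-u/4)\le Cy^{5/2}$, we have $W_i=O(\log^3T)$. Thus (8) gives

$$|x_i-\theta|=O(2^i\ell\log^3T)=O(T^{0.92}\log^3T).$$

On this range $G'=\hat\jmath\,(1+O(T^{-0.05}))$. Hence

$$x_i-TG(x_i/T)/\hat\jmath=\theta+o(2^i\ell).$$

Also $T\sqrt{\hat\nu/n_i}/\hat\jmath=\ell^{3/2}n_i^{-1/2}\le2^{3i/5}\ell$. Substituting (6) into the definition of $\hat\theta_i$ proves (7).

In particular, the handover occurs within $O(\ell\log^3T)$ of $\theta$. This completes the induction in Step 2.

**Step 5: the regret.** There are $O(\log T)$ probes, so failures contribute $o(1)$ to the expected regret. The warm-up and the survey cost $O(T^{0.3})$.

All other regret comes from playing $\pi'$ before $\theta$ or $\pi$ after $\theta$. Such an episode costs at most $2j|t-\theta|/T$. By (8), the cost of one kink is at most

$$C\,\frac{j\ell^2}T\Big[\sum_{i=1}^I2^{-i/5}(1+|Y_{i+1}|)+(1+|Y_1|)^2+(2+W_0)^2\Big]. \tag{9}$$

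The three terms account for the probes, an early handover and a late handover.

If all earlier probes were good, probe $i$ lies within $o(T)$ of $\theta$. Its summands then have variance $\nu+o(1)$ and sixth moment $O(1)$. Rosenthal's inequality gives $\mathbb EY_i^6\le C+O(n_i^{-2})$, which is at most an absolute constant for large $T$. Using $(y-b)_+^2\le y^6/b^4$ for $y\ge0$ and $b>0$,

$$\mathbb EW_0^2\le\sum_{l\ge1}\frac{2^{18l/5}\,\mathbb EY_l^6}{(2^l/4)^4}\le C\sum_{l\ge1}2^{-2l/5}\le C.$$

So the bracket in (9) has expectation at most an absolute constant. Finally, $j\ell^2/T=(1+o(1))(\nu^2T/j)^{1/3}$. Summing over the kinks proves the theorem. ∎

### A.5 Proof of Theorem 6.2

**Optimism.** The noise at successive visits to a pair is a martingale difference sequence. Consider any $n$ consecutive visits. The average reward noise, with either sign, exceeds $\sqrt{2z/n}$ with probability at most $e^{-z}$. The same holds for the average transition noise tested against a vector in $\{\pm1\}^S$.

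Take $z=5S\log(SAT)$ and a union bound over at most $2^{S+1}SAT^2$ events. Add the drift allowed by (1). With probability at least $1-1/T$, whenever $w_t(e)<H$,

$$|\hat r(e)-r_{t/T}(e)|+H\|\hat P(e)-P_{t/T}(e)\|_1\le w_t(e).$$

Episodes in which this fails contribute at most $H$ to the expected regret. In all other episodes, backward induction gives

$$0\le\bar Q(e)-r_{t/T}(e)-P_{t/T}(e)\bar V\le2w_t(e),\qquad \bar V\ge V^\star .$$

**Clipping.** Write $\pi=\pi^{(t)}$, $g=g_{t/T}$ and $\tilde w_t=w_t\mathbf 1\{w_t>g/(4H)\}$. Suppose $\pi$ takes a suboptimal action at $s$. Then $X=V^\star(s)-V^\pi(s)\ge g$, and

$$X\le\bar V(s)-V^\pi(s)\le\frac g2+2\,\mathbb E^\pi\Big[\sum\tilde w_t\ \Big|\ s\Big],$$

where the sum runs along the trajectory from $s$. Hence $X\le4\,\mathbb E^\pi[\sum\tilde w_t\mid s]$.

The regret of the episode is the expectation of $X$ at the first suboptimal action, counted as zero if there is none. Therefore

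$$\mathbb E\,\mathrm{DynReg}(T)\le H+4\,\mathbb E\sum_{t}\ \sum_{e\text{ visited in episode }t}\tilde w_t(e).$$

**Counting.** Let $\lambda(y)$ be the measure of $\{\tau:g_\tau\le y\}$. By (1), $Q^\star_\tau$ is $Hv$-Lipschitz, so $g_\tau$ is $2Hv$-Lipschitz.

Fix $e$ and $x\in\{\delta,2\delta,4\delta,\dots\}$ with $x<H$. Split $[0,1]$ into $\lceil2v/x\rceil$ equal intervals. Their common length lies between $x/(4v)$ and $x/(2v)$.

After $\lceil4\kappa/x^2\rceil$ visits within one interval, $w_t(e)\le x$ for the rest of that interval. Each interval thus contains at most $5\kappa/x^2$ visits with $\tilde w_t(e)\in(x,2x]$. Such a visit requires $g_{t/T}<8Hx$, and then $g_\tau\le9Hx$ on the whole interval. At most $(4v/x)\lambda(9Hx)$ intervals qualify. These visits contribute at most

$$40\kappa v\,\lambda(9Hx)/x^2 .$$

A visit with $0<\tilde w_t(e)\le\delta$ requires $g_{t/T}<4H\delta$. Since $v/T\le\delta$, we then have $g_\tau\le9H\delta$ on $[(t-1)/T,t/T]$. Over all pairs, these visits contribute at most

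$$H\delta T\lambda(9H\delta)=Hv\,\lambda(9H\delta)/\delta^2 .$$

It remains to sum over $e$ and $x$, using

$$\sum_x\frac{\lambda(9Hx)}{x^2}=\int_0^1\sum_x\frac{\mathbf 1\{g_\tau\le9Hx\}}{x^2}\,d\tau\le108H^2\int_0^1\frac{d\tau}{\max\{g_\tau,\delta\}^2}.\qquad∎$$

### A.6 Proof of Corollary 6.3

Offsets do not affect (1). Fix $\tau$ and $e=(s,a)$, and condition on all offsets except $\xi_e$. The event that $a$ is optimal at $s$ with margin at most $y$ confines $\xi_e$ to an interval of length $y$. A union bound gives $\mathbb P(g_\tau\le y)\le SAy/\sigma$. Hence

$$\mathbb E\,\frac1{\max\{g_\tau,\delta\}^2}=\int_\delta^\infty\frac{2\,\mathbb P(g_\tau\le y)}{y^3}\,dy\le\frac{2SA}{\sigma\delta}.$$

Insert this into Theorem 6.2 and use $v/\delta=v^{2/3}T^{1/3}$. ∎
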